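# Coded Kalman Filters: Optimal Finite-Memory Estimation in Linear-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalman optimizers such as KOALA replace the $n\times n$ posterior covariance by something small enough to store, and keep the rest of the filter. Once part of the past is forgotten, however, the posterior is no longer Gaussian, so the Kalman form might no longer be the right one. We prove that it is right for linear-Gaussian state-space models with well-conditioned covariances, whose coefficients are drawn independently at each step from arbitrary known distributions. For every budget on the memory carried between steps, the least risk of any algorithm equals a rate-distortion function of the Riccati recursion, up to $O(n)$ extra bits and an arbitrarily small additive error. It is attained, to the same tolerance, by a Kalman filter whose compressed covariance never depends on the measurements. The constant in $O(n)$ depends on the accuracy, the conditioning, the signal energy and the number of steps. For stable models with nondegenerate process noise, it does not depend on the number of steps. For a fixed number of steps, we also prove that an idealized ensemble Kalman filter is universal, give a condition under which a Kronecker covariance is optimal, and compute an explicit trade-off at quadratic memory for two large Gaussian batches.

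## Introduction

Training a model from a stream of data is a filtering problem, in which the weights are the hidden state and each batch is a noisy measurement. When the model is linear and the noise is Gaussian, the Kalman filter (Kalman 1960) solves it optimally. Its covariance has $n^2$ entries for $n$ weights, so every Kalman optimizer for large models approximates it. KOALA (Davtyan et al. 2022) goes as far as a scaled identity, or a $2\times2$ matrix tensored with the identity when momentum is used.

All these methods assume that memory should be saved by compressing the covariance. Kalman's theorem does not justify this. The covariance depends on the past inputs, so an algorithm that forgets them faces a mixture of Gaussians. It might gain from a nonlinear update, from keeping the samples with the largest residuals, or from storing something unrelated to a covariance. We show that none of this helps by more than $O(n)$ bits.

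**Results.** Throughout, the model is linear-Gaussian, its coefficients are independent over time with known laws, and its covariances are well conditioned. Only the memory carried between steps is charged. 1) We characterize the optimal risk for every input distribution and every memory budget, up to $O(n)$ bits and an additive $\varepsilon$ (Theorem 1). This holds for a fixed number of steps, and uniformly in time for stable models with nondegenerate process noise. 2) For a fixed number of steps, an ensemble filter with $O(1+M/n)$ members per step and a Bayesian covariance estimate matches every $M$-bit algorithm up to $\varepsilon$ (Theorem 2). 3) For a fixed number of steps, deterministic dynamics and concentrated inputs, a deterministic covariance is asymptotically optimal among all algorithms with $o(n^2)$ bits (Corollary 3). For KOALA's dynamics and symmetric inputs it has KOALA's Kronecker form. 4) For two large Gaussian batches, $j$ bits per covariance entry leave a fraction $4^{-j}$ of the gap between the scaled identity and the full filter, and no algorithm does better (Corollary 4).

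## Prior Work

**Kalman optimizers.** Singhal and Wu (1989) trained networks with the extended Kalman filter. Later methods use block-diagonal (Puskorius and Feldkamp 1991), diagonal plus low-rank (Chang et al. 2023) or Kronecker (Davtyan et al. 2022) covariances. Ensemble filters represent the covariance by samples (Evensen 1994), and Myrseth and Omre (2010) estimate it from the ensemble by Bayes' rule. Manoel et al. (2017) find the optimal error for Gaussian inputs among procedures that pass on posterior marginals. These works choose the form of the memory in advance, whereas we optimize over all forms.

**Filtering with constraints.** Sequential rate-distortion theory compresses the state of a system whose coefficients are known (Tatikonda, Sahai and Mitter 2004). In our setting the state costs only $O(n)$ bits, and the expensive object is the history of the coefficients. Averaged and mode-dependent Riccati recursions appear in the study of packet losses and jump systems (Smith and Seiler 2003; Sinopoli et al. 2004; Costa and de Saporta 2017). The easy half of Theorem 1 follows their calculation. The new half is the converse against nonlinear algorithms.

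**Memory lower bounds.** Dagan, Kur and Shamir (2019) prove quadratic space bounds for linear prediction. Sharan, Sidford and Valiant (2019) show that subquadratic memory slows down regression with Gaussian inputs. OpenAI (2026a,b) prove that, with $o(n^2)$ bits, noiseless Gaussian regression needs $\Omega(n\log(1/\varepsilon))$ samples. These bounds hold up to constant factors for particular instances, and reach a high-accuracy regime that we do not treat. Ours is a two-sided characterization for all input distributions and all budgets. We charge memory only between steps, as do Woodworth and Srebro (2019).

**Proof techniques.** Lemma 5 is an energy-increment argument in the style of Tao (2006). Lemma 6 is a perturbed, conditional version of the bound on entropy by Stein discrepancy of Ledoux, Nourdin and Peccati (2015). The proof of Theorem 2 uses the pinning idea of Montanari (2008). Posterior replicas also appear in OpenAI (2026b).

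## Risk Minimization with a Compressed Covariance

Logarithms are natural and memory is measured in nats. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Entropy and mutual information are $\mathsf H$ and $\mathsf I$.

### Modeling Random Inputs

Let $x_0\sim\mathcal N(0,P_0)$ in $\mathbb R^n$. For $k=1,\dots,T$, let
$$x_k=F_kx_{k-1}+Q_k^{1/2}w_k,\qquad y_k=H_kx_k+R_k^{1/2}v_k. \tag{1}$$
The coefficients $C_k=(F_k,Q_k,H_k,R_k)$ are random, with $R_k\succ0$, and are revealed together with $y_k$. The vectors $w_k,v_k$ are standard Gaussian. All of $x_0$, the $C_k$, the $w_k$ and the $v_k$ are independent.

In training, the rows of $H_k$ are the features of a batch, for example the Jacobians of a network linearized at fixed weights. KOALA's momentum dynamics have $F_k=f\otimes I$ for a $2\times2$ matrix $f$.

One Kalman step maps a mean and covariance $(\mu,P)$ to $(m,\Sigma)$:
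$$\begin{aligned}\hat P&=FPF^\top+Q,& K&=\hat PH^\top(H\hat PH^\top+R)^{-1},\\ m&=F\mu+K(y-HF\mu),&\Sigma&=\operatorname{Ric}(P,C)\doteq(I-KH)\hat P.\end{aligned}\tag{2}$$

Let $b$ satisfy $\mathbb E\|x_k\|^2\le bn$ for all $k$. We use one of two conditions, with $0<\lambda\le1$.

**(A)** There are closed convex sets $\mathcal K_1,\dots,\mathcal K_T$ of matrices between $\lambda I$ and $I$ such that $\operatorname{Ric}(P,C_k)\in\mathcal K_k$ for every $P\in\mathcal K_{k-1}$ and every value of $C_k$. Here $\mathcal K_0=\{P_0\}$.

**(B)** $P_0\preceq I$, and $\lambda I\preceq\operatorname{Ric}(P,C_k)\preceq I$ for every $0\preceq P\preceq I$ and every value of $C_k$.

The upper bound $I$ is a choice of units. Static regression with $P_0=I$ and $\|H_k^\top R_k^{-1}H_k\|\le h$ satisfies (A) with $\lambda=1/(1+Th)$. Condition (B) implies (A). It holds, for example, under the same bound on the measurements if $P_0\preceq I$, $\|F_k\|\le\phi<1$ and $qI\preceq Q_k\preceq(1-\phi^2)I$ with $q>0$.

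### Modeling Finite Memory

A *filter* has a random seed $U$, independent of the model, which it may read for free. Starting from a constant $W_0$, it computes a state $W_k$ and an estimate $\hat x_k$ as arbitrary measurable functions of $(U,W_{k-1},C_k,y_k)$. It has *memory $M$* if $W_k$ is discrete given $U$ and $\mathsf H(W_k\mid U)\le M$ for all $k$. Thus memory is average code length. Every algorithm that keeps $M/\log2$ bits between batches is included.

Fix matrices $B_k\succeq0$ with $\sum_k\|B_k\|\le1$. The *risk* of a filter is
$$\frac1n\sum_k\mathbb E\,(\hat x_k-x_k)^\top B_k(\hat x_k-x_k).$$
Let $\Phi(M)$ be its infimum over all filters with memory $M$.

### Coding the Riccati Recursion

A *Riccati code* is a sequence of Markov kernels $\pi_k$. It generates random matrices by
$$\Sigma_k=\operatorname{Ric}(P_{k-1},C_k),\qquad P_k\sim\pi_k(\cdot\mid\Sigma_k).$$
It has *rate $M$* if, for all $k$,
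$$\mathbb E[\Sigma_k\mid P_k]=P_k,\qquad\mathsf I(\Sigma_k;P_k)\le M.\tag{3}$$
Its *cost* is $\frac1n\sum_k\mathbb E\operatorname{tr}(B_k\Sigma_k)$. Let $\Psi(M)$ be the infimum of the cost over codes of rate $M$.

The definition of $\Psi$ involves no hidden states, measurements or algorithms. It is a lossy compression problem for random matrices. Every code gives a filter, as follows.

> **Algorithm 1: Coded Kalman filter**
>
> Initialize $\mu_0=0$ and $P_0$. For $k=1,\dots,T$:
>
> *Filter:* compute $(m_k,\Sigma_k)$ from $(\mu_{k-1},P_{k-1})$ by (2), and output $m_k$.
>
> *Compress:* draw $P_k\sim\pi_k(\cdot\mid\Sigma_k)$, and round $m_k$ to a grid point $\mu_k$.

Apart from rounding, this filter is linear in the measurements. Its gains do not depend on them.

### Ensemble Approximations

One compression rule can be written down for every model. The *ensemble filter of size $J$* chooses $J_k$ uniformly from $\{0,\dots,J-1\}$ at step $k$ and draws $J_k$ independent vectors from $\mathcal N(0,\Sigma_k)$. Let $S_k$ record all counts and vectors drawn up to step $k$. The filter sets $P_k=\mathbb E[\Sigma_k\mid S_k]$ and $\mu_k=m_k$. It stores at most $JT$ real vectors. It is idealized, because the conditional expectation may be expensive to compute.

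## Optimality Analysis

The main result says that the two optimization problems have the same value.

**Theorem 1.** *Assume (A) and let $0<\varepsilon<1$. There is $c=c(\varepsilon,\lambda,T)$ such that, with $s=(c+\log(1+b))\,n$, every $M\ge0$ satisfies*
$$\Psi(M+s)\le\Phi(M)+\varepsilon,\tag{4}$$
$$\Phi\big(M+\log(1+M)+s\big)\le\Psi(M)+\varepsilon.\tag{5}$$
*Algorithm 1 attains (5). Under (B), $c$ can be taken to depend only on $\varepsilon$ and $\lambda$.*

The proof is in Supplements B–E. The constant is independent of $n$, of $M$ and of the input distribution, but it is large. It is exponential in $T$ under (A) and exponential in $1/\varepsilon$ under (B). The theorem is therefore meant for high dimension, with batches that may be proportional to $n$.

The difficulty in (4) is the Gaussian mixture created by forgetting. A centered mixture is close to one Gaussian whenever a sample from it barely changes the conditional mean of its covariance (Lemma 6). This property can always be enforced by adding $O(n)$ nats about the covariance (Lemma 5). We add these nats and a noisy Kalman mean to the memory of an arbitrary filter. Its posterior then stays nearly Gaussian, and the corresponding covariances form a Riccati code.

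The same argument shows that ensembles are universal.

**Theorem 2.** *Assume (A) and let $0<\varepsilon<1$. There is $c=c(\varepsilon,\lambda,T)$ such that the ensemble filter has risk at most $\Phi(M)+\varepsilon$ whenever $J\ge c\,(1+\log(1+b)+M/n)$.*

The proof is in Supplement F.

## Ablations

We now vary the memory budget analytically. Both corollaries are proved in Supplement G.

**Subquadratic memory.** The only code of rate zero is the deterministic recursion $\bar P_k=\mathbb E\operatorname{Ric}(\bar P_{k-1},C_k)$, with $\bar P_0=P_0$. By (5), its cost $\Psi(0)$ is attained up to $\varepsilon$ with $O(n)$ bits.

**Corollary 3.** *Assume (A), with $F_k,Q_k$ deterministic and $R_k=I$. Suppose the law $\nu_k$ of $H_k$ satisfies $\mathcal W_2^2(\nu,\nu_k)\le\frac an\mathrm{KL}(\nu\|\nu_k)$ for all $\nu$, where $\mathcal W_2$ is the Wasserstein distance for the Frobenius norm. Then, with $s$ as in Theorem 1,*
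$$\Phi(M)\ge\Psi(0)-2T\lambda^{-T}\frac{\sqrt{a(M+s)}}{n}-\varepsilon.$$

For an example, let $F_k,Q_k,P_0$ be $2\times2$ matrices tensored with the identity, and let $H_k=[1\ \ 0]\otimes A_k$. Form $A_k$ from i.i.d. entries $\zeta/\sqrt n$ by clipping the singular values at a constant. Suppose $\zeta$ is symmetric and satisfies a log-Sobolev inequality, as Gaussian and uniform variables do. The transport inequality then holds with constant $a$, by Otto and Villani (2000) and because clipping is 1-Lipschitz.

The law of $A_k$ is invariant under signed permutations of its columns, so every block of $\bar P_k$ is a multiple of the identity. Hence KOALA's covariance *shape* is asymptotically optimal here among all filters with $o(n^2)$ bits. The optimal *update* of that shape takes an expectation, where KOALA takes a largest eigenvalue.

**Quadratic memory.** Take $P_0=F_k=R_k=I$, $Q_k=0$, $T=2$, $B_1=0$ and $B_2=I$. For $\alpha\ge36$, let $H_k$ have $N=\lceil\alpha n\rceil$ rows with i.i.d. $\mathcal N(0,1/N)$ entries. Clip its singular values so that $\|H_k^\top H_k-I\|\le3/\sqrt\alpha$. This changes $H_k$ with exponentially small probability. Let $\Phi_{\rm Kal}$ be the risk of the full Kalman filter.

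**Corollary 4.** *There is an absolute constant $c_0$ such that, for every fixed $r>0$,*
$$\limsup_{n\to\infty}\Big|\Phi(rn^2)-\Phi_{\rm Kal}-\frac{e^{-4r}}{54\,\alpha}\Big|\le c_0\,\alpha^{-3/2}.$$
*The same estimate holds for the scaled-identity cost $\Psi(0)$, with $r=0$.*

A budget of $j$ bits per entry of a symmetric matrix has $e^{-4r}=4^{-j}$. For large $\alpha$, one bit per entry therefore recovers three quarters of what the scaled identity loses.

## Conclusions

In well-conditioned linear-Gaussian models with independent random coefficients, designing a finite-memory learner reduces to compressing the Kalman covariance. The reduction holds for any input distribution and any budget, at a cost of $O(n)$ bits. The stored matrix should be the conditional mean of the updated covariance.

The results do not cover nonlinear measurements, repeated passes over the same data, or computational cost. In particular, they make no claim about KOALA's loss measurement on a nonlinear network.

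## Supplementary Material

### A. Tools

All variables take values in standard Borel spaces. When $P$ is a function of $Z$, write
$$\mathsf D(e\mid Z;P)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(e\mid Z)\,\big\|\,\mathcal N(0,P)\big).$$
We use the chain rules, data processing and maximum-entropy bounds (Cover and Thomas 2006), and three further results.

**(F1) De Bruijn's identity** (see Verdú 2010). Let $\mathbb E\|e\|^2<\infty$ and $P\succ0$. Let $Y=e+\sqrt t\,z$ with $z$ an independent standard Gaussian. The score of $Y$ is $\rho=-\mathbb E[z\mid Y]/\sqrt t$, and
$$\mathrm{KL}\big(\operatorname{law}(e)\|\mathcal N(0,P)\big)=\tfrac12\int_0^\infty\mathbb E\|\rho+(P+tI)^{-1}Y\|^2\,dt.$$

**(F2) Transport inequality** (Talagrand 1996). If $0\prec\Sigma\preceq I$, then $\mathcal W_2^2(\nu,\mathcal N(0,\Sigma))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,\Sigma))$. Consequently $\mathbb E\|e\|^2\le2n+4\,\mathsf D(e\mid Z;\Sigma)$.

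**(F3) Functional representation** (Li and El Gamal 2018). If $\mathsf I(X;Y)\le M$, the pair can be realized with $Y$ a function of $(X,U)$, where $U$ is independent of $X$ and $\mathsf H(Y\mid U)\le M+\log(1+M)+4$.

**The Joseph form.** Let $K$ be the gain computed from $(P,C)$. Put $G=(I-KH)F$ and $\Lambda=(I-KH)Q(I-KH)^\top+KRK^\top$. This gain maps an error with second-moment matrix $X$ to one with second-moment matrix $GXG^\top+\Lambda$. The minimum over all gains, in the semidefinite order, is $\operatorname{Ric}(X,C)$.

Hence $\Sigma=\operatorname{Ric}(P,C)=GPG^\top+\Lambda$ and $\Lambda\succeq\operatorname{Ric}(0,C)$. The derivative of $\operatorname{Ric}(\cdot,C)$ at $P$ is $X\mapsto GXG^\top$. If $0\preceq X\preceq tP$ with $t\ge1$, then
$$\operatorname{Ric}(X,C)\preceq GXG^\top+\Lambda\preceq\Sigma+(t-1)(\Sigma-\Lambda)\preceq\big(1+\vartheta(t-1)\big)\Sigma.\tag{6}$$
Here $\vartheta=1$ always works. Under (B), for $P\preceq I$, we may take $\vartheta=1-\lambda$, because $\Lambda\succeq\lambda I\succeq\lambda\Sigma$.

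**Extracting a code.** Suppose $P_k$ and $\Sigma_k=\operatorname{Ric}(P_{k-1},C_k)$ are defined on any probability space and satisfy (3), and that $C_k$ is independent of $P_{k-1}$. Take $\pi_k=\operatorname{law}(P_k\mid\Sigma_k)$. By induction, this code reproduces the law of each pair $(\Sigma_k,P_k)$. It therefore has the same rate and cost.

### B. Forgetting Nearly Preserves Gaussianity

**Lemma 5.** *Let $0\preceq\Sigma\preceq I$ be random, let $X$ be any variable, and let $\kappa>0$. There is a variable $V$, generated from $(\Sigma,X)$ and fresh randomness, with $\mathsf I(\Sigma;V\mid X)\le n/\kappa+n$, such that every jointly distributed variable $e$ satisfies*
$$\mathbb E\big\|\mathbb E[\Sigma\mid X,V,e]-\mathbb E[\Sigma\mid X,V]\big\|_F^2\le\kappa\,\mathsf I(\Sigma;e\mid X,V)+\kappa n.$$

*Proof.* Define
$$\Theta(V)=\mathbb E\|\Sigma-\mathbb E[\Sigma\mid X,V]\|_F^2+\kappa\,\mathsf I(\Sigma;V\mid X).$$
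It depends only on the conditional law of $V$ given $(\Sigma,X)$. Choose that law so that $\Theta(V)\le\inf\Theta+\kappa n$. A constant variable has $\Theta\le n$, which gives the information bound.

The pair $(V,e)$ is also a competitor, so $\Theta(V)-\Theta(V,e)\le\kappa n$. Expand this difference by the Pythagorean identity for conditional expectations and the chain rule. ∎

**Lemma 6.** *Let $Z$ and $\Sigma$ be functions of $\mathcal G$, and let $P$ be a function of $Z$. Suppose $\Sigma$ and $P$ lie between $\lambda I$ and $I$. For a random vector $e$, put*
$$\eta=\mathsf D(e\mid\mathcal G;\Sigma),\qquad\beta=\mathbb E\|\mathbb E[\Sigma\mid Z,e]-P\|_F^2.$$
*Then, for every $0<\kappa\le1$,*
$$\mathsf D(e\mid Z;P)\le\lambda^{-2}\big(6\eta+3\kappa n+\beta\log(1+1/\kappa)\big).$$

*Proof.* We may assume $\eta<\infty$. Let $z$ be standard Gaussian and independent of $(e,\mathcal G)$, and put $Y=e+\sqrt t\,z$. The conditional scores of $Y$ given $\mathcal G$ and given $Z$ are
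$$\rho=-\mathbb E[z\mid Y,\mathcal G]/\sqrt t,\qquad\bar\rho=\mathbb E[\rho\mid Y,Z].$$
Set $r=\rho+(\Sigma+tI)^{-1}Y$ and $\bar r=\bar\rho+(P+tI)^{-1}Y$. By (F1),
$$\eta=\tfrac12\int_0^\infty\mathbb E\|r\|^2dt,\qquad\mathsf D(e\mid Z;P)=\tfrac12\int_0^\infty\mathbb E\|\bar r\|^2dt.$$

For $t\le\kappa$, write
$$\bar r=\mathbb E\big[r+\big((P+tI)^{-1}-(\Sigma+tI)^{-1}\big)Y\mid Y,Z\big].$$
The difference of the inverses has norm at most $1/\lambda$. By (F2), $\mathbb E\|Y\|^2\le3n+4\eta$. Thus
$$\mathbb E\|\bar r\|^2\le2\,\mathbb E\|r\|^2+2\lambda^{-2}(3n+4\eta).\tag{7}$$

For $t>\kappa$, write instead
$$(P+tI)\bar r=\mathbb E[(\Sigma+tI)r\mid Y,Z]+\mathbb E[(P-\Sigma)\rho\mid Y,Z].$$
Since $P-\Sigma$ is a function of $\mathcal G$, the last term equals $t^{-1/2}\,\mathbb E[(\Sigma-P)z\mid Y,Z]$. Condition first on $(Z,e,z)$ and use the independence of $z$. The term becomes
$$t^{-1/2}\,\mathbb E\big[(\mathbb E[\Sigma\mid Z,e]-P)\,z\mid Y,Z\big],$$
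whose second moment is at most $\beta/t$. Since $(1+t)/(\lambda+t)\le1/\lambda$,
$$\mathbb E\|\bar r\|^2\le2\lambda^{-2}\,\mathbb E\|r\|^2+\frac{2\beta}{t(\lambda+t)^2}.\tag{8}$$

We have $\int_\kappa^\infty\frac{dt}{t(\lambda+t)^2}\le\lambda^{-2}\log(1+1/\kappa)$. Integrating (7) and (8) therefore gives
$$\mathsf D(e\mid Z;P)\le\lambda^{-2}\big(2\eta+\kappa(3n+4\eta)+\beta\log(1+1/\kappa)\big).\qquad∎$$

### C. Every Filter Yields a Code

The following proposition proves (4) under (A). For later use, it lets the initial mean depend on the seed.

**Proposition 7.** *Assume (A). Allow $x_0\mid U\sim\mathcal N(\mu_0(U),P_0)$, with $(U,x_0)$ independent of the coefficients and noises. Suppose $\mathbb E\|x_k\|^2\le bn$. For every filter with memory $M$ there is a code of rate $M+(c(\varepsilon,\lambda,T)+\log(1+b))n$ whose cost exceeds the filter's risk by at most $\varepsilon\sum_k\|B_k\|$.*

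*Proof.* We may assume the risk is finite. Put
$$\Gamma=22\lambda^{-3},\qquad\sqrt\kappa=\varepsilon^2/(8\Gamma^T).$$

*Step 1: reduce the seed.* Conditionally on $U=u$, consider the $T$ entropies of the $W_k$, the $T$ second moments of the $x_k$, and the risk. By Carathéodory's theorem, the mean of this vector is a convex combination of at most $2T+2$ of its values. We may therefore assume that $U$ takes at most $2T+2$ values. Include $U$ in every state $W_k$, so that $\mathsf H(W_k)\le M+\log(2T+2)$.

*Step 2: enlarge the memory.* Start from $Z_0=(W_0,\mu_0)$. Given $Z_{k-1}$, which determines $(W_{k-1},\mu_{k-1},P_{k-1})$, put $\mathcal G_k=(Z_{k-1},C_k,y_k)$. Compute $(m_k,\Sigma_k)$ from $(\mu_{k-1},P_{k-1})$ by (2). With a fresh standard Gaussian $z_k$, set
$$\mu_k=m_k+\sqrt{2\lambda\kappa}\,z_k,\qquad e_k=x_k-\mu_k.$$
Apply Lemma 5 to $\Sigma_k$ and $X=(W_k,\mu_k)$ to obtain $V_k$. Define
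$$Z_k=(W_k,\mu_k,V_k),\qquad P_k=\mathbb E[\Sigma_k\mid Z_k],\qquad\eta_k=\mathsf D(e_k\mid Z_k;P_k).$$
By convexity, $\Sigma_k$ and $P_k$ lie in $\mathcal K_k$. With $e_0=x_0-\mu_0$ we have $\eta_0=0$. The original filter runs unchanged, and $W_k,\hat x_k$ are functions of $\mathcal G_k$.

*Step 3: prediction and update.* Condition on $(Z_{k-1},C_k)$. Pass both the true law of $x_{k-1}$ and the law $\mathcal N(\mu_{k-1},P_{k-1})$ through the channel (1) to $(x_k,y_k)$. Under the second law, $x_k$ given $y_k$ is $\mathcal N(m_k,\Sigma_k)$. Since $C_k$ is independent of $(x_{k-1},Z_{k-1})$, data processing and the chain rule give
$$\mathsf D(x_k-m_k\mid\mathcal G_k;\Sigma_k)\le\eta_{k-1}.\tag{9}$$

Let $\mathcal G_k^+=(\mathcal G_k,z_k,V_k)$. The law of $x_k$ given $\mathcal G_k^+$ equals its law given $\mathcal G_k$. Moving the reference mean from $m_k$ to $\mu_k$ adds $\lambda\kappa\,\mathbb E\operatorname{tr}\Sigma_k^{-1}$ to the expected divergence, because the cross term has mean zero. Hence
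$$\eta\doteq\mathsf D(e_k\mid\mathcal G_k^+;\Sigma_k)\le\eta_{k-1}+\kappa n.$$

*Step 4: forgetting.* The density of $\mathcal N(0,\Sigma_k)$ is at most $\lambda^{-n/2}$ times that of $\mathcal N(0,I)$. Therefore
$$\mathsf I(\mathcal G_k^+;e_k)\le\mathsf D(e_k\mid\mathcal G_k^+;I)\le\eta+\tfrac n2\log(1/\lambda).\tag{10}$$
This also bounds $\mathsf I(\Sigma_k;e_k\mid Z_k)$. Since $1+\frac12\log(1/\lambda)\le1/\lambda$, Lemma 5 gives
$$\beta\doteq\mathbb E\|\mathbb E[\Sigma_k\mid Z_k,e_k]-P_k\|_F^2\le\kappa(\eta+n/\lambda).\tag{11}$$
Apply Lemma 6 with $\mathcal G=\mathcal G_k^+$, and use $\kappa\log(1+1/\kappa)\le\sqrt\kappa\le1$. We obtain
$$\eta_k\le\lambda^{-2}\big(7\eta+3\kappa n+\sqrt\kappa\,n/\lambda\big)\le11\lambda^{-3}(\eta_{k-1}+\sqrt\kappa\,n).$$
By induction, $\eta_k\le\Gamma^k\sqrt\kappa\,n\le\varepsilon^2n/8$ for all $k\le T$.

*Step 5: the cost.* By (9) and (F2), there is a coupling with a vector $\tilde e$ such that $\tilde e\mid\mathcal G_k\sim\mathcal N(0,\Sigma_k)$ and $\mathbb E\|x_k-m_k-\tilde e\|^2\le\varepsilon^2n/4$. As $\hat x_k-m_k$ is a function of $\mathcal G_k$,
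$$\mathbb E\|B_k^{1/2}(\hat x_k-m_k-\tilde e)\|^2\ge\mathbb E\operatorname{tr}(B_k\Sigma_k).$$
The right side is at most $n\|B_k\|$. The triangle inequality in $L^2$ then yields
$$\mathbb E\|B_k^{1/2}(\hat x_k-x_k)\|^2\ge\mathbb E\operatorname{tr}(B_k\Sigma_k)-\varepsilon n\|B_k\|.$$

*Step 6: the rate.* By (9) and (F2), $\mathbb E\|m_k\|^2\le(2b+12)n$. The capacity bound for the Gaussian channel gives
$$\mathsf I(\mathcal G_k;\mu_k)\le\frac n2\log\Big(1+\frac{b+6}{\lambda\kappa}\Big).\tag{12}$$
The chain rule and Lemma 5 give
$$\mathsf I(\Sigma_k;P_k)\le\mathsf I(\Sigma_k;Z_k)\le\mathsf H(W_k)+\mathsf I(\mathcal G_k;\mu_k)+n/\kappa+n,$$
which has the required form. Also $\mathbb E[\Sigma_k\mid P_k]=P_k$, and $P_{k-1}$ is independent of $C_k$. Extract a code as in Supplement A. ∎

### D. Every Code Yields a Filter

We prove (5). Fix a code of rate $M$ and realize each kernel by (F3), with independent seeds $U_k$. Round the coordinates of $m_k$ to neighboring points of $\sigma\mathbb Z$, independently and without bias. Given everything else, the rounding error has mean zero and covariance at most $\sigma^2I$. Put $e_k=x_k-\mu_k$.

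We claim that $\mathbb E[e_ke_k^\top\mid P_k]\preceq t_kP_k$, where
$$t_0=1,\qquad t_k-1=\vartheta(t_{k-1}-1)+\sigma^2/\lambda.$$
Assume this for $k-1$. Since $C_k$ is independent of the past, (6) gives
$$\mathbb E\big[(x_k-m_k)(x_k-m_k)^\top\mid P_{k-1},C_k\big]\preceq\big(1+\vartheta(t_{k-1}-1)\big)\Sigma_k.\tag{13}$$
The matrix $P_k$ is drawn from $\Sigma_k$ with a fresh seed, so we may add it to the conditioning in (13). Now condition on $P_k$ alone and use $\mathbb E[\Sigma_k\mid P_k]=P_k$. Rounding adds at most $\sigma^2I\preceq(\sigma^2/\lambda)P_k$, which proves the claim.

Choose $\sigma^2=\varepsilon\lambda/(2T)$ under (A), or $\sigma^2=\varepsilon\lambda^2/2$ under (B). Then $t_k\le1+\varepsilon/2$. The cost is at most 1, so by (13) the risk is at most the cost plus $\varepsilon/2$.

The state is $(P_k,\mu_k)$. By (F3), $\mathsf H(P_k\mid U_k)\le M+\log(1+M)+4$. Since $\mathbb E\|\mu_k\|^2\le(2b+4)n$, the maximum-entropy bound for lattice variables gives
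$$\mathsf H(\mu_k)\le\frac n2\log\Big(2\pi\mathrm e\Big(\frac{2b+4}{\sigma^2}+\frac1{12}\Big)\Big).$$
Taking a code of cost at most $\Psi(M)+\varepsilon/2$ proves (5). Under (B), no constant here depends on $T$. ∎

### E. Long Horizons

It remains to prove (4) under (B) with $c$ independent of $T$. Fix a filter with memory $M$ and let $L=\lceil1/(\varepsilon\lambda^2)\rceil$. For an offset $o\in\{1,\dots,L\}$, cut the time axis after the steps $o,o+L,o+2L,\dots$ into windows of length at most $L$.

Apply Proposition 7 to the first window directly. For a window that begins after step $k_0\ge1$, apply it with seed $(U,W_{k_0},x_{k_0})$ and initial covariance $0$. Conditioning on the larger seed does not increase entropy, and (B) supplies (A) for this initial covariance. We obtain a code on each window, of rate $M+(c(\varepsilon,\lambda,L)+\log(1+b))n$. The total cost of these codes is at most the filter's risk plus $\varepsilon$.

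Run the window codes on the coefficients $C_k$, and call their matrices $\Sigma_k^\circ,P_k^\circ$. Over the whole horizon, define
$$\Sigma_k=\operatorname{Ric}(P_{k-1},C_k),\qquad P_k=\mathbb E[\Sigma_k\mid P_k^\circ].$$
Since $P_k^\circ$ is drawn from $\Sigma_k^\circ$ with fresh randomness, $\mathsf I(\Sigma_k;P_k)\le\mathsf I(\Sigma_k^\circ;P_k^\circ)$. These matrices therefore yield one code of the same rate.

In the first window, $\Sigma_k=\Sigma_k^\circ$. At the $j$-th step of any later window, we claim that
$$\Sigma_k\preceq t_j\Sigma_k^\circ,\qquad t_j=1+(1-\lambda)^j/\lambda.$$
For $j=1$ this follows from $\Sigma_k\preceq I\preceq\Sigma_k^\circ/\lambda$. If it holds for $j$, conditioning on $P_k^\circ$ gives $P_k\preceq t_jP_k^\circ$, and (6) gives it for $j+1$.

The extra cost at such a step is at most $\|B_k\|(t_j-1)$, and $\sum_j(t_j-1)\le\lambda^{-2}$. Averaged over the $L$ offsets, the total extra cost is at most $1/(L\lambda^2)\le\varepsilon$. Choose the best offset and replace $\varepsilon$ by $\varepsilon/2$. This completes the proof of Theorem 1. ∎

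### F. Proof of Theorem 2

The induction of Supplement D, without rounding and conditioned on $S_k$, shows that the ensemble filter has risk exactly $\frac1n\sum_k\mathbb E\operatorname{tr}(B_k\Sigma_k)$.

Fix a filter with memory $M$. Repeat Steps 1–5 of Proposition 7 with $V_k$ replaced by $S_k$, and with $P_k=\mathbb E[\Sigma_k\mid S_k]$. The matrices $\Sigma_k,P_k$ are then those of the ensemble filter. Lemma 6 only requires $P_k$ to be a function of $Z_k$, so the only step that needs a new proof is (11). We show that $\beta\le\kappa n$.

Put $X=(W_k,\mu_k,e_k)$. By (10), (12) and the inductive bound on $\eta_{k-1}$,
$$\mathsf I(\Sigma_k;X\mid S_{k-1})\le M'\doteq M+(c'+\log(1+b))n,$$
where $c'=c'(\varepsilon,\lambda,T)$.

Extend the vectors drawn at step $k$ to a sequence $\xi_1,\dots,\xi_J$, i.i.d. $\mathcal N(0,\Sigma_k)$ given $(\Sigma_k,S_{k-1},X)$. Let $\xi=\xi_{J_k+1}$ be the first unused one. Since $J_k$ is uniform, the chain rule and data processing give
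$$\mathsf I(\xi;X\mid S_k)=\tfrac1J\,\mathsf I(\xi_1,\dots,\xi_J;X\mid S_{k-1})\le M'/J.$$

The martingale $j\mapsto\mathbb E[\Sigma_k\mid S_{k-1},\xi_1,\dots,\xi_j]$ has orthogonal increments and squared Frobenius norm at most $n$. Hence
$$\mathbb E\|\mathbb E[\Sigma_k\mid S_k,\xi]-P_k\|_F^2\le n/J.$$
Apply Lemma 6 to $\xi$, with $\mathcal G=(S_k,\Sigma_k)$, $Z=S_k$, $\eta=0$ and $1/J$ in place of $\kappa$. Adding the mutual information gives
$$\mathsf D(\xi\mid S_k,X;P_k)=\mathsf I(\xi;X\mid S_k)+\mathsf D(\xi\mid S_k;P_k)\le\frac{M'+\lambda^{-2}n\,(3+\log(1+J))}J.\tag{14}$$

Given $(S_k,X)$, the vector $\xi$ is centered with covariance $P'=\mathbb E[\Sigma_k\mid S_k,X]$. By the maximum-entropy property, its divergence from $\mathcal N(0,P_k)$ is at least $\frac12\sum_i(u_i-1-\log u_i)$. Here $u_i\le1/\lambda$ are the eigenvalues of $P_k^{-1/2}P'P_k^{-1/2}$.

For $0<u\le1/\lambda$ we have $u-1-\log u\ge\lambda(u-1)^2/2$. Since $P_k\preceq I$, we also have $\sum_i(u_i-1)^2\ge\|P'-P_k\|_F^2$. The left side of (14) is therefore at least $\lambda\beta/4$. So $\beta\le\kappa n$ once $J\ge c\,(1+\log(1+b)+M/n)$ with $c$ large enough. ∎

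### G. Proofs of the Corollaries

*Proof of Corollary 3.* Take a code of rate $M'=M+s$, and put $\bar\Sigma_k=\operatorname{Ric}(\bar P_{k-1},C_k)$. We need two Lipschitz bounds.

First, for $k\ge2$ and $P\in\mathcal K_{k-1}$, we have $\lambda GG^\top\preceq GPG^\top\preceq I$. The derivative formula in Supplement A gives
$$\|\Sigma_k-\bar\Sigma_k\|_F\le\lambda^{-1}\|P_{k-1}-\bar P_{k-1}\|_F.$$
For $k=1$ both sides vanish.

Second, let $\Sigma,\Sigma'$ be the values of $\bar\Sigma_k$ at $H,H'$. From $\Sigma^{-1}=\hat P^{-1}+H^\top H$ we get
$$\Sigma-\Sigma'=\Sigma(H'-H)^\top H'\Sigma'+\Sigma H^\top(H'-H)\Sigma'.$$
Since $\Sigma H^\top H\Sigma\preceq\Sigma\preceq I$, and likewise for $\Sigma'$, the matrix $\bar\Sigma_k$ is a 2-Lipschitz function of $H_k$.

Apply the transport inequality to $\operatorname{law}(H_k\mid P_k)$. By data processing, $\mathsf I(H_k;P_k)\le M'$, so
$$\mathbb E\|\mathbb E[\bar\Sigma_k\mid P_k]-\bar P_k\|_F^2\le4aM'/n.$$
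Let $\delta_k^2=\mathbb E\|P_k-\bar P_k\|_F^2$. Using $P_k=\mathbb E[\Sigma_k\mid P_k]$, we obtain
$$\delta_0=0,\qquad\delta_k\le\delta_{k-1}/\lambda+2\sqrt{aM'/n}.$$
The cost therefore differs from $\Psi(0)$ by at most $\max_k\delta_{k-1}/(\lambda\sqrt n)\le2T\lambda^{-T}\sqrt{aM'}/n$. Now apply (4). ∎

*Proof of Corollary 4.* Condition (A) holds with $\lambda=1/4$. Write $H_k^\top H_k=I+\Delta_k$, so that $\Sigma_1=(2I+\Delta_1)^{-1}$.

Codes of rate $M$ are obtained by setting $P_1=\mathbb E[\Sigma_1\mid V]$, where $V$ is generated from $\Delta_1$ and $\mathsf I(\Delta_1;V)\le M$. Every code arises this way, with $V=P_1$. Put
$$X=\mathbb E[\Delta_1\mid V],\qquad D=\mathbb E[\Delta_1^2\mid V]-X^2,\qquad d=\tfrac1n\mathbb E\operatorname{tr}D=\tfrac1n\mathbb E\|\Delta_1-X\|_F^2.$$
Neumann series give, up to errors $O(\alpha^{-3/2})$ in operator norm with absolute constants,
$$P_1\approx\tfrac12I-\tfrac14X+\tfrac18(X^2+D),\qquad P_1^{-1}\approx2I+X-\tfrac12D,$$
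$$\Sigma_2=(P_1^{-1}+I+\Delta_2)^{-1}\approx\tfrac13I-\tfrac19\big(X+\Delta_2-\tfrac12D\big)+\tfrac1{27}(X+\Delta_2)^2.$$
We have $\mathbb EX=\mathbb E\Delta_1$ and $\mathbb EX^2=\mathbb E\Delta_1^2-\mathbb ED$, and $\Delta_2$ is independent of $X$. The full Kalman filter is the case $X=\Delta_1$, $D=0$. The cost of the code is therefore
$$\Phi_{\rm Kal}+\frac d{18}-\frac d{27}+O(\alpha^{-3/2})=\Phi_{\rm Kal}+\frac d{54}+O(\alpha^{-3/2}).\tag{15}$$

It remains to minimize $d$ at rate $M=(r+o(1))n^2$. Clipping changes $\Delta_1$ by $o(n)$ in expected squared Frobenius norm. It thus changes the minimum by $o(1)$, and we may work with the unclipped matrix. Its diagonal contributes $O(1/n)$ to $d$. Its $p=n(n-1)/2$ entries above the diagonal are centered, with variance $1/N$.

*Upper bound.* Send these entries through independent Gaussian channels of capacity $M/p$. Linear estimation has mean squared error $e^{-2M/p}/N$ per entry, so $d\le e^{-4r}/\alpha+o(1)$.

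*Lower bound.* Condition on the first $j$ columns of $H_1$, and let $A_j$ be their Gram matrix. Their inner products with the next column have law $\mathcal N(0,A_j/N)$. The determinant of $A_j$ is a product of $j$ variables $\chi^2_\ell/N$ with $\ell\ge N-n+2$. By Jensen's inequality, $\mathbb E\log\chi^2_\ell\ge\log(\ell-2)$. Hence $\mathbb E\log\det A_j\ge j\log(1-1/\alpha)$.

Conditioning reduces entropy, so the chain rule bounds the differential entropy of the $p$ entries from below by
$$\frac p2\log\frac{2\pi\mathrm e\,(1-1/\alpha)}N.$$
Shannon's lower bound then gives a mean squared error of at least $(1-1/\alpha)e^{-2M/p}/N$ per entry. Thus $d\ge(1-1/\alpha)e^{-4r}/\alpha-o(1)$.

Substituting both bounds in (15) evaluates $\Psi((r+o(1))n^2)$, including the case $r=0$. For fixed $\varepsilon$, the memory overhead in Theorem 1 is $o(n^2)$. Apply (4) and (5), let $n\to\infty$, and then let $\varepsilon\to0$. ∎
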